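# Prediction error matrix and spectral estimation for vector autoregressions of order $o(N)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector autoregressions of order $p\to\infty$ fitted to $N$ observations. The process is stationary and ergodic with finite variance, its conditional mean given the remote past vanishes, and its spectral density matrix is nonsingular almost everywhere. No rate of dependence or smoothness of the spectrum is assumed. We prove that the Yule–Walker spectral estimator is strongly consistent in $L^1$ if and only if $p=o(N)$. In this whole range, the least squares prediction error matrix of a multivariate harmonic regression model splits into an autoregressive part and a periodic part, with remainder $o(1/p)$ outside a set of frequencies of vanishing measure. Under an additional anti-concentration condition, each omitted periodic component raises the log determinant by asymptotically $2/p$, in probability and in measure. When the cumulants up to order eight are summable and the spectral density is positive definite, a decomposition relative to the fitted harmonic model holds at every fixed frequency.

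2020 *Mathematics Subject Classification.* 62M10, 62M15, 62H12.
*Key words and phrases.* Long autoregression, autoregressive spectral estimator, harmonic regression, prediction error matrix.

## 1 Introduction

A long autoregression is the usual way to account for serial dependence of unknown form. It supplies a predictor, a prediction error matrix and a spectral estimate from a single fit. Its order $p$ has to grow with the sample size $N$, and a basic question is how fast it may grow.

This question is central for the $d$-dimensional harmonic regression model

$$Y_t=\sum_{k=1}^r\{\alpha_k\cos(t\theta_k)+\beta_k\sin(t\theta_k)\}+X_t, \tag{1.1}$$

where $X_t$ is a zero-mean stationary process with spectral density matrix $f$. Kavalieris and Hannan (1994) and Sagawa et al. (2026) select periodic components by comparing autoregressive prediction errors. As a basis for a multivariate criterion, Sagawa (2026) decomposed the least squares prediction error matrix into that of $X_t$ and a periodic term of order $1/p$. That result assumes summable cumulants of all orders and $p^4/N\to0$, and it leaves the trade-off between $p$ and $N$ undetermined.

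Restrictions of this kind run through the literature. Berk (1974) proved consistency of the autoregressive spectral estimator for linear processes when $p^3/N\to0$, and Lewis and Reinsel (1985) treated vector processes. Hannan and Kavalieris (1986) reached $p=o((N/\log N)^{1/2})$. Poskitt (2007) considered fractional and non-invertible processes, and Wang and Politis (2021) considered nonlinear ones. These works obtain rates or stronger modes of convergence than ours, at the cost of assumptions on the model and the order.

The standard argument compares the inverse of the sample autocovariance matrix with its population counterpart in operator norm. Bounds in that norm, such as those of Xiao and Wu (2012), carry the factor $(p\log p/N)^{1/2}$ and need higher moments and a rate of dependence. Inverting them also requires control of the smallest eigenvalue. We use neither ingredient.

This paper makes three contributions.

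First, we find the exact range of orders for consistency. For every regular, full-rank process with finite variance (Assumption 2.1) and $p\to\infty$, the Yule–Walker spectral estimator is strongly $L^1$-consistent if and only if $p=o(N)$. The same threshold governs convergence in measure of Capon's (1969) estimator. This is an autoregressive counterpart of Devroye's (1983) theorem on kernel density estimators.

Second, for the same processes we prove the prediction error matrix decomposition for all $p\to\infty$ with $p=o(N)$, in measure over the frequencies. Under an anti-concentration condition, we deduce an information criterion for a finite list of candidate frequencies, with the exact upper limit for its penalty.

Third, under classical cumulant and positivity assumptions, we obtain a decomposition at every fixed frequency in the same range of orders, with the fitted harmonic model as the baseline.

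For a known scalar spectral measure, the corresponding limits are due to Rakhmanov (1983) and Máté et al. (1987, 1991). Hannan and Wahlberg (1989) treated smooth positive definite matrix densities. These theorems concern one fixed measure, whereas the periodogram matrix changes with $N$, does not converge, and has rank one. Our main tool is a lower bound for the sample variance of all filters of length $o(N)$ simultaneously (Theorem 3.1). Its proof uses the bound and the mean of the Christoffel function of a subspace, a device used for another purpose by Ostrovskii (2024, Proposition 2.1).

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_1$ for the trace norm, $A^*$ for the conjugate transpose and $\preceq$ for the Loewner order. The symbol $\lesssim$ hides a constant that does not depend on $N$ or $p$.

Section 2 introduces the estimators and assumptions. Section 3 gives the results on long autoregressions, and Section 4 gives the decomposition. Section 5 concludes. The proofs are in the Appendices.

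## 2 Preliminary

Let $\gamma(h)=\mathbb E[X_{t+h}X_t^\top]=\int_{-\pi}^{\pi}e^{ih\theta}f(\theta)d\theta$. Put

$$x_t(p)=(X_{t-1}^\top,\dots,X_{t-p}^\top)^\top,\qquad \Gamma_p=\mathbb E[x_t(p)x_t(p)^\top],\qquad W(\theta)=(e^{-i\theta}I_d,\dots,e^{-ip\theta}I_d)^\top .$$

With $X=(X_1,\dots,X_N)$ and $X(p)=(x_1(p),\dots,x_N(p))$, the least squares fit is

$$\hat\Gamma_p=\frac1NX(p)X(p)^\top,\qquad \hat A=(\hat A_1,\dots,\hat A_p)=\frac1NXX(p)^\top\hat\Gamma_p^{-1},\qquad \hat\Sigma_X(p)=\frac1N\hat U\hat U^\top,$$

where $\hat U=X-\hat AX(p)$. The associated spectral estimator is

$$\hat f_p(\theta)=\frac1{2\pi}\hat\Phi(e^{-i\theta})^{-1}\hat\Sigma_X(p)\{\hat\Phi(e^{-i\theta})^{-1}\}^*,\qquad \hat\Phi(z)=I_d-\sum_{j=1}^p\hat A_jz^j .$$

The Yule–Walker fit is obtained by setting $X_t=0$ outside $1\le t\le N$ and summing over all $t\in\mathbb Z$ in these formulas. We denote its autocovariances, block Toeplitz matrix and spectral estimator by $\check\gamma(h)$, $\check\Gamma_p$ and $\check f_p$. If $\check\Gamma_{p+1}$ is nonsingular, then (Whittle (1963))

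$$\int_{-\pi}^{\pi}e^{ih\theta}\check f_p(\theta)d\theta=\check\gamma(h),\qquad |h|\le p. \tag{2.1}$$

**Assumption 2.1.**

(i) $X_t=X_0\circ\tau^t$ for an invertible ergodic measure-preserving map $\tau$, and $\mathbb E\|X_0\|^2<\infty$.

(ii) For some increasing filtration $\mathcal G_t=\tau^{-t}\mathcal G_0$, the vector $X_0$ is $\mathcal G_\infty$-measurable and $\mathbb E[X_0\mid\mathcal G_{-\infty}]=0$.

(iii) $\det f(\theta)>0$ for almost every $\theta$.

Condition (ii) is the regularity condition of Peligrad and Wu (2010), without adaptedness, and it implies that $f$ exists. Conditions (i) and (ii) hold for every centered square-integrable function of a shifted i.i.d. sequence. They also hold for every centered, square-integrable, stationary strongly mixing process, whatever its mixing rate. The density may have zeros, poles and discontinuities.

Some results on least squares use one more condition. Let $\mathcal H_t=\sigma(X_s:s\le t)$ and $\log^-x=\max(0,-\log x)$.

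**Assumption 2.2.** There is $c_0<\infty$ such that $\mathbb E\log^-|a^\top X_0-b|\le c_0$ for every $\mathcal H_{-1}$-measurable unit vector $a$ and scalar $b$.

This holds if the projections of $X_0$ have uniformly bounded conditional densities given the past. An example is a stable VAR model with i.i.d. innovations whose projections have uniformly bounded densities.

Our probabilistic input is contained in two propositions. Write $S(p,n)=\sum_{t=1}^nx_t(p)x_t(p)^\top$.

**Proposition 2.3.** Under Assumption 2.1 (i) and (ii), almost surely,

$$n^{-1}\|\check\Gamma_n-\Gamma_n\|_1\to0$$

for every sequence $1\le n=o(N)$. The same holds with $\check\Gamma_n$ replaced by $N^{-1}\sum_{t=a}^bx_t(n)x_t(n)^\top$, for all $a=o(N)$ and $b=N+o(N)$.

**Proposition 2.4.** Under Assumptions 2.1 (i) and 2.2, for $n\ge6dp$ the matrix $S(p,n-1)$ is almost surely nonsingular, and

$$\mathbb E\log\det S(p,n)-\mathbb E\log\det S(p,n-1)\le cp/n,$$

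where both expectations are finite and $c$ does not depend on $p$ or $n$.

The proofs are given in Appendices A and B.

## 3 The range of the autoregressive order

Let $\nu$ be normalized Lebesgue measure on the unit circle, and put $w(e^{i\theta})=2\pi f(\theta)$. Let $\mathcal P_n$ be the space of $\mathbb C^d$-valued polynomials $P(z)=\sum_{j<n}P_jz^j$. We write $P\cdot X_t=\sum_jP_j^\top X_{t-j}$, so that

$$\mathbb E|P\cdot X_t|^2=\int P^*wP\,d\nu .$$

The next theorem limits how far any filter, even one chosen after seeing the data, can overfit.

**Theorem 3.1.** Under Assumption 2.1, almost surely, for every sequence $p=o(N)$,

$$\sup_{P\in\mathcal P_{p+1}}\Big\{\int\min(1,P^*wP)\,d\nu-\frac1N\sum_{p<t<N}|P\cdot X_t|^2\Big\}\to0 .$$

The proof is given in Appendix C. It leads to the main result.

**Theorem 3.2.** Under Assumption 2.1, almost surely, the following hold for every sequence with $p\to\infty$ and $p/N\to0$. The matrices $\hat\Gamma_p$, $\hat\Sigma_X(p)$ and $\check\Gamma_{p+1}$ are eventually nonsingular,

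$$\int_{-\pi}^{\pi}\|\check f_p(\theta)-f(\theta)\|\,d\theta\to0, \tag{3.1}$$

and

$$p^{-1}W(\theta)^*\hat\Gamma_p^{-1}W(\theta)\to\{2\pi f(\theta)\}^{-1}\quad\text{in Lebesgue measure}. \tag{3.2}$$

The null set does not depend on the sequence of orders. The theorem therefore covers every data-dependent order that almost surely tends to infinity and is $o(N)$. The condition $p=o(N)$ cannot be relaxed for any process in the class.

**Theorem 3.3.** Suppose that Assumption 2.1 holds and that $p$ is deterministic with $\limsup p/N>0$. Then neither (3.1) nor (3.2) holds, even in probability. Here an estimator that is undefined because of a singular matrix is counted as failing.

For the least squares spectral estimator and prediction error matrix we have the following.

**Theorem 3.4.** Suppose that Assumptions 2.1 and 2.2 hold and that $p$ is deterministic with $p\to\infty$ and $p/N\to0$.

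(i) $\hat f_p\to f$ in $\mathbb P\otimes\mathrm{Leb}$-measure.

(ii) If $\mathbb E[X_0\mid\mathcal H_{-1}]$ equals the best linear predictor of $X_0$, then $\hat\Sigma_X(p)$ converges in probability to the innovation covariance matrix $\Sigma$.

Theorems 3.2 and 3.4 are proved in Appendix D, and Theorem 3.3 in Appendix E.

## 4 Prediction error matrix decomposition

We return to (1.1), with $r$ and the amplitudes fixed. Put $\rho_k=(\alpha_k-i\beta_k)/2$, $\rho_{-k}=\bar\rho_k$ and $\theta_{-k}=-\theta_k$. Then $Y_t=X_t+\sum_k\rho_ke^{it\theta_k}$, where $k$ runs over $\pm1,\dots,\pm r$.

Following Sagawa (2026), let $\hat\Sigma_Y(p)$ be the residual covariance matrix of the least squares regression of $X_t$ on $Y_{t-1},\dots,Y_{t-p}$, for $1\le t\le N$. When all $\rho_k\neq0$, define the $d\times2r$ and $2r\times2r$ matrices

$$C=\big(\hat AW(\theta_k)\rho_k\big)_k,\qquad F_p=\operatorname{diag}\Big(\frac{2\pi}{p\,\rho_k^*f(\theta_k)^{-1}\rho_k}\Big)_k .$$

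Up to Fourier conventions, these are the matrices in the proof of Theorem 3.4 of Sagawa (2026).

**Theorem 4.1.** Suppose that Assumption 2.1 holds and that all $\rho_k\ne0$. Almost surely, for every sequence with $p\to\infty$ and $p/N\to0$,

$$p\,\big\|\hat\Sigma_Y(p)-\{\hat\Sigma_X(p)+CF_pC^*\}\big\|\to0$$

in Lebesgue measure as a function of $(\theta_1,\dots,\theta_r)\in(0,\pi)^r$.

Next, regard $\theta_1,\dots,\theta_r$ as a given list of candidates, of which those in $s_0=\{k\ge1:\rho_k\ne0\}$ are present. For $s\subset\{1,\dots,r\}$, regress $Y_t$ on $Y_{t-1},\dots,Y_{t-p}$ and on $\cos(t\theta_k),\sin(t\theta_k)$ for $k\in s$. Let $\hat\Sigma(s,p)$ be the residual covariance matrix, which is observable.

**Theorem 4.2.** Suppose that Assumptions 2.1 and 2.2 hold and that $p$ is deterministic with $p\to\infty$ and $p/N\to0$. Let $(\theta_1,\dots,\theta_r)$ be drawn independently of $X$ from any fixed density on $(0,\pi)^r$. Then

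$$\log\frac{\det\hat\Sigma(s,p)}{\det\hat\Sigma_X(p)}=\frac{2\,|s_0\setminus s|}{p}\{1+o_P(1)\}+O_P(N^{-1}).$$

The cost $2/p$ of an omitted component depends neither on its amplitude, nor on the dimension, nor on the law of the noise.

**Corollary 4.3.** In the setting of Theorem 4.2, let $\hat s$ minimize $\log\det\hat\Sigma(s,p)+|s|c_N$.

(i) If $Nc_N\to\infty$ and $\limsup pc_N<2$, then $\mathbb P(\hat s=s_0)\to1$.

(ii) If $\liminf pc_N>2$, then $\mathbb P(\hat s=\emptyset)\to1$.

For a BIC-type penalty $c_N=\kappa\log N/N$, the criterion thus passes from consistency to selecting nothing at the order $p=2N/(\kappa\log N)$. These three results are proved in Appendix F.

Under Assumption 2.1, $f$ is defined only almost everywhere, so exceptional frequencies are unavoidable. For fixed frequencies we use the following condition in place of Assumptions 2.1 and 2.2.

**Assumption 4.4.** The process $X_t$ is strictly stationary with mean zero, its cumulants of orders $2,\dots,8$ are absolutely summable, and $f(\theta)$ is positive definite for every $\theta$.

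**Theorem 4.5.** Suppose that Assumption 4.4 holds and that $p$ is deterministic with $p\to\infty$ and $p/N\to0$.

(i) The limit in (3.2) holds in probability at every fixed $\theta$.

(ii) Fix distinct $\theta_1,\dots,\theta_r\in(0,\pi)$ and nonzero $\rho_k$. Let $\tilde C$ be the $d\times2r$ matrix of coefficients of the $e^{it\theta_k}$ when $X_t$ is regressed on $Y_{t-1},\dots,Y_{t-p}$ and these exponentials. Then, for some $\epsilon_N\to0$ in probability, with probability tending to one,

$$(1-\epsilon_N)\tilde CF_p\tilde C^*\preceq\hat\Sigma_Y(p)-\hat\Sigma(\{1,\dots,r\},p)\preceq(1+\epsilon_N)\tilde CF_p\tilde C^* .$$

The same holds with response $Y_t$ in place of $X_t$ and $\hat\Sigma(\emptyset,p)$ in place of $\hat\Sigma_Y(p)$.

The proof is given in Appendix G.

## 5 Conclusion

For regular full-rank processes with finite variance and $p\to\infty$, the condition $p=o(N)$ is necessary and sufficient for $L^1$-consistency of the Yule–Walker spectral estimator. The prediction error matrix decomposition holds throughout this range, in measure over the frequencies. Under Assumption 4.4 it holds at fixed frequencies, relative to the fitted harmonic model.

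We have proved necessity for the two spectral limits, but not for the decomposition itself. Corollary 4.3 concerns a given list of candidates, and frequencies estimated from the same data remain to be treated.

## Appendix A. Proof of Proposition 2.3

**Lemma A.1.** Let $a_t,b_t$ be real martingale differences for one filtration, bounded by one. Almost surely, for every $n=o(N)$,

$$N^{-2}\sum_{h=1}^n\Big(\sum_{t=h+1}^Na_tb_{t-h}\Big)^2\to0 .$$

*Proof.* Fix a rational $\delta\in(0,1)$ and a power of two $L$, and put $H=\lceil\delta L\rceil$. Set $b_t=0$ outside $[1,L]$, $v_t=(b_{t-1},\dots,b_{t-H})$ and $M_t=\sum_{s=1}^ta_sv_s$. For $N\le L$,

$$\|M_N\|^2\le LH+2\sum_{t\le N}a_t\langle M_{t-1},v_t\rangle . \tag{A.1}$$

Let $\beta=\max_{|z|=1}|\sum_tb_tz^t|$. This is at most twice the maximum over a grid of $O(L)$ points, so Azuma's inequality gives $\mathbb E\beta^4\lesssim L^2\log^2L$. By Parseval's identity, for $s\le L$,

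$$\sum_{t\le L}\langle M_s,v_t\rangle^2\le\beta^2\|M_s\|^2\le L\beta^4 .$$

Also, $\mathbb E\langle M_{t-1}-M_s,v_t\rangle^2\le(t-s)H^2$ for $t>s$. Divide $[1,L]$ into blocks of length at most $\lceil\sqrt L\rceil$, and in each block let $s$ be the time just before it. This gives

$$\sum_{t\le L}\mathbb E\langle M_{t-1},v_t\rangle^2\lesssim L^{7/2}\log^2L .$$

By Doob's inequality, the martingale in (A.1) exceeds $\delta L^2$ for some $N\le L$ with probability $O(L^{-1/2}\log^2L)$. This is summable over powers of two. Taking $L/2<N\le L$, we obtain $\limsup N^{-2}\|M_N\|^2\le12\delta$ almost surely. Let $\delta\to0$. □

Call a process *elementary* if $X'_t=\sum_{|j|\le m}\xi^{(j)}_{t-j}$, where the $\xi_t^{(j)}=\xi_0^{(j)}\circ\tau^t$ are bounded martingale differences for $\mathcal G_t$. For bounded $V$, the vector $\mathbb E[V\mid\mathcal G_m]-\mathbb E[V\mid\mathcal G_{-m-1}]$ generates such a process. By Assumption 2.1 (ii), elementary processes therefore approximate $X$ in $L^2$. Their spectral measures then converge in total variation, so $f$ exists and is the $L^1$ limit of their densities.

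*Proof of Proposition 2.3.* Each sample matrix has the form $N^{-1}ZZ^\top$ for a data matrix $Z$, and

$$\|ZZ^\top-Z'Z'^\top\|_1\le\|Z-Z'\|(\|Z\|+\|Z'\|). \tag{A.2}$$

The zero-padded and windowed data matrices differ only in entries $X_t$ with $t$ within $o(N)$ of $0$ or $N$. By the ergodic theorem, their squared distance is $o(nN)$. It therefore suffices to treat $\check\Gamma_n$.

Suppose $\mathbb E\|X_0-X_0'\|^2\le\epsilon^2\le1$. By (A.2) and the ergodic theorem, replacing $X$ by $X'$ changes $\check\Gamma_n/n$ by $O(\epsilon)$ in trace norm for large $N$, uniformly in $n$. The same bound holds for $\Gamma_n/n$. Using countably many approximations, we may assume that $X$ is elementary. Now

$$n^{-2}\|\check\Gamma_n-\Gamma_n\|_1^2\le d\sum_{|h|<n}\|\check\gamma(h)-\gamma(h)\|^2 .$$

The terms with $|h|\le2m$ tend to zero by the ergodic theorem. For $h>2m$ we have $\gamma(h)=0$. Each entry of $N\check\gamma(h)$ is then, up to $O(1)$, a sum of $(2m+1)^2$ sums of the type in Lemma A.1, at the positive lags $h-j+j'$. That lemma completes the proof. □

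## Appendix B. Proof of Proposition 2.4

Put $D(k,n)=\mathbb E\log\det S(k,n)$ for $n\ge dk$, with $D(0,n)=0$. Jensen's inequality gives

$$D(k,n)\le dk\log(n\,\mathbb E\|X_0\|^2). \tag{B.1}$$

We prove a matching lower bound by induction on $k$. The induction also shows that $D(k,n)$ is finite.

*Step 1: a recursion.* Let $R_n$ be the residual sum of squares matrix in the regression of $X_t$ on $x_t(k)$, $1\le t\le n$. The Schur complement formula and stationarity give

$$D(k+1,n)=D(k,n)+\mathbb E\log\det R_n .$$

For $t>dk$, the recursive residual identity (Brown et al. (1975)) states that

$$R_t=R_{t-1}+\lambda_te_te_t^\top,\qquad \lambda_t=\frac{\det S(k,t-1)}{\det S(k,t)} . \tag{B.2}$$

Here $X_t-e_t$ is the least squares forecast, which is $\mathcal H_{t-1}$-measurable.

Let $n-d\ell\ge dk$. Keep the last $d\ell$ increments in (B.2), and split them into $\ell$ groups of $d$ consecutive terms. Concavity of $\log\det$ yields

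$$\log\det R_n\ge d\log\ell+\frac1\ell\sum_{t=n-d\ell+1}^n\log\lambda_t+\frac2\ell\sum_{\text{groups}}\log|\det(e_t)_{t\in\text{group}}| .$$

Each determinant is at least $\prod_t|a_t^\top e_t|$ in modulus, where $a_t$ is an $\mathcal H_{t-1}$-measurable unit vector orthogonal to the earlier vectors of the group. By Assumption 2.2,

$$D(k+1,n)\ge(1-\ell^{-1})D(k,n)+\ell^{-1}D(k,n-d\ell)+d\log\ell-2dc_0 .$$

For integers $x\ge0$, put $V_k(x)=D(k,d(k+x))/d$. For $1\le\ell\le x+1$, the recursion reads

$$V_{k+1}(x)\ge\mathbb EV_k(x')+\log\ell-2c_0 . \tag{B.3}$$

Here $x'$ equals $x+1-\ell$ with probability $1/\ell$ and $x+1$ otherwise. It has mean $x$ and variance $\ell-1$.

*Step 2: solving the recursion.* Fix an integer $M$, and put $\phi(x)=\log(1+x^2/M)$ and $c_1=2+\log3+2c_0$. We claim that

$$V_k(x)\ge k\{\phi(x)-c_1\}\qquad(k+x\le M).$$

In (B.3), choose $\ell=1+\lfloor x^2/(2M)\rfloor$. Then $x'\ge x/2$ and $\log\ell\ge\phi(x)-\log3$. Since $|\phi''(y)|\le2/(M+y^2)$, Taylor's formula gives

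$$\mathbb E\phi(x')\ge\phi(x)-\frac{\ell-1}{M+x^2/4}\ge\phi(x)-\frac2M .$$

As $k\le M$, the claim for $k$ implies the claim for $k+1$. In particular,

$$D(p,dM)\ge dp\{\log(M/4)-c_1\}\qquad(M\ge2p). \tag{B.4}$$

*Step 3: the increment.* We have

$$D(p,n)-D(p,n-1)=\mathbb E\log\{1+x_n(p)^\top S(p,n-1)^{-1}x_n(p)\}.$$

By stationarity this is nonincreasing in $n$, because adding an earlier observation increases the Gram matrix. With $M=\lfloor n/(2d)\rfloor$, it is therefore at most $2\{D(p,n)-D(p,dM)\}/n$. By (B.1) and (B.4), this is $O(p/n)$. □

## Appendix C. Proof of Theorem 3.1

Put $n=2p+1$, and define

$$Q_0(P)=\frac1N\sum_{p<t<N}|P\cdot X_t|^2\ \text{ on }\mathcal P_{p+1},\qquad Q_1(R)=\frac1N\sum_{2p<t<N}|R\cdot X_t|^2\ \text{ on }\mathcal P_n .$$

Fix $\epsilon\in(0,1)$.

*Step 1: a good subspace.* By Assumption 2.1 (iii), we can choose $\eta>0$ with $\int\operatorname{tr}\eta(w+\eta I)^{-1}d\nu\le\epsilon$. Identify polynomials with their coefficient vectors. Then

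$$R^*(\Gamma_n+\eta I)^{-1}R=\sup_{P\in\mathcal P_n}\int\{2\operatorname{Re}R^*P-P^*(w+\eta I)P\}\,d\nu\le\int R^*(w+\eta I)^{-1}R\,d\nu .$$

Hence $\operatorname{tr}\eta(\Gamma_n+\eta I)^{-1}\le\epsilon n$, and $\Gamma_n$ has at most $2\epsilon n$ eigenvalues below $\eta$.

By Proposition 2.3, the difference between the matrix of $Q_1$ and $\Gamma_n$ has only $o(n)$ eigenvalues exceeding $\epsilon\eta$ in modulus. Intersect the two complementary spectral subspaces. For large $N$, this gives a subspace $\mathcal V\subset\mathcal P_n$ of codimension at most $3\epsilon n$ such that

$$Q_1(R)\ge(1-\epsilon)\int R^*wR\,d\nu,\qquad R\in\mathcal V. \tag{C.1}$$

*Step 2: moving a filter into the subspace.* Let $P\in\mathcal P_{p+1}$ be arbitrary. Among scalar polynomials $\Pi$ of degree at most $p$, those with $\Pi P\in\mathcal V$ form a subspace of codimension at most $6\epsilon(p+1)$. Take an $L^2(\nu)$-orthonormal basis $\{\Pi_j\}$ of it, and put

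$$\kappa(z)=\frac1{p+1}\sum_j|\Pi_j(z)|^2 .$$

Then $\int\kappa\,d\nu\ge1-6\epsilon$. Moreover $\kappa\le1$ on the circle, because the sum equals $p+1$ for an orthonormal basis of all polynomials of degree at most $p$.

Let $y(z)=\sum_{p<t<N}(P\cdot X_t)z^t$. For $2p<t<N$, the number $(\Pi_jP)\cdot X_t$ is the $t$th coefficient of $\Pi_jy$. Parseval's identity and (C.1) give

$$Q_0(P)\ge\frac1N\int\kappa|y|^2d\nu\ge\frac1{p+1}\sum_jQ_1(\Pi_jP)\ge(1-\epsilon)\int\kappa P^*wP\,d\nu\ge\int\min(1,P^*wP)\,d\nu-7\epsilon .$$

This holds for all $P$ once $N$ is large. Taking $P=0$ shows that the supremum in the theorem is nonnegative. □

## Appendix D. Proofs of Theorems 3.2 and 3.4

Fix a realization for which Proposition 2.3 and Theorem 3.1 hold. In this appendix, limits of functions are in measure unless stated otherwise.

**Lemma D.1.** For each $N$, let $\{P^{(j)}\}\subset\mathcal P_{p+1}$ be a finite family, with $\limsup\sum_jQ_0(P^{(j)})\le c$. Then, for every $T>0$,

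$$\limsup\int\min\Big(T,\sum_jP^{(j)*}wP^{(j)}\Big)d\nu\le c .$$

*Proof.* Let $P=\sum_jg_jP^{(j)}$ with independent standard complex normal $g_j$. At each point of the circle, $Z=P^*wP$ has mean $\mu=\sum_jP^{(j)*}wP^{(j)}$ and second moment at most $2\mu^2$. Put $Z'=Z\min(1,T/\mu)$. Since $\min(T',Z)\ge Z'-Z'^2/T'$,

$$\mathbb E_g\min(T',Z)\ge\min(T,\mu)-2T^2/T' .$$

Apply Theorem 3.1 to $P/\sqrt{T'}$ and average over $g$. Let $N\to\infty$ and then $T'\to\infty$. □

*Proof of Theorem 3.2.* Let $Q$ be either the least squares form $N^{-1}\sum_{t=1}^N|P\cdot X_t|^2$ on $\mathcal P_{p+1}$ or its Yule–Walker version. Both dominate $Q_0$. If $Q_0(P)=0$ for some $P\ne0$, large multiples of $P$ make the supremum in Theorem 3.1 equal to one. Hence $Q$ is eventually positive definite, which proves the nonsingularity assertions.

*Step 1: the kernel on the diagonal.* Let $\Gamma$ denote $\hat\Gamma_p$ or $\check\Gamma_p$, respectively. It is the matrix of $P\mapsto Q(zP)$ on $\mathcal P_p$. The reproducing kernel of this form is

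$$K(z,\zeta)=(I,zI,\dots,z^{p-1}I)\,\Gamma^{-1}(I,\zeta I,\dots,\zeta^{p-1}I)^* .$$

For $z=e^{i\theta}$ we have $K(z,z)=W^*\Gamma^{-1}W$. Put $B(z)=p^{-1}W^*\Gamma W$. The Cauchy–Schwarz inequality gives

$$p^{-1}K(z,z)\succeq B(z)^{-1}. \tag{D.1}$$

For Hermitian $\Delta$, the spectral decomposition and Parseval's identity give $\int\|W^*\Delta W\|d\nu\le\|\Delta\|_1$. Also, $p^{-1}W^*\Gamma_pW$ is a Fejér mean of $w$. Proposition 2.3 therefore implies that $B\to w$ in $L^1$.

Thus $M=p^{-1}w^{1/2}K(z,z)w^{1/2}$ satisfies $M\succeq I-o(1)$. Apply Lemma D.1 to a $Q$-orthonormal basis of $z\mathcal P_p$, divided by $\sqrt p$. It gives

$$\limsup\int\min(d+1,\operatorname{tr}M)\,d\nu\le d .$$

The two bounds force $M\to I$, which proves (3.2).

*Step 2: the kernel off the diagonal.* Let $D_\zeta(z)=\sum_{j<p}(z\bar\zeta)^j$. For $v\in\mathbb C^d$, the squared $\Gamma$-norm of $K(\cdot,\zeta)v-D_\zeta w(\zeta)^{-1}v$ is

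$$v^*\{K(\zeta,\zeta)-2pw(\zeta)^{-1}+pw(\zeta)^{-1}B(\zeta)w(\zeta)^{-1}\}v=o(p).$$

Evaluation at $z$ has norm at most $\|K(z,z)\|^{1/2}$. Hence

$$K(z,\zeta)=D_\zeta(z)w(\zeta)^{-1}+o(p). \tag{D.2}$$

The error is bounded by a function of $z$ times a function of $\zeta$. So (D.2) holds in probability for any random pair $(z,\zeta)$ whose marginals have uniformly bounded densities.

*Step 3: the spectral estimator.* Let the columns of $G$ and $H$ be $Q$-orthonormal bases of $\mathcal P_{p+1}\ominus z\mathcal P_p$ and $\mathcal P_{p+1}\ominus\mathcal P_p$, respectively. For least squares we take $G(z)=\hat\Phi(z)^\top\hat\Sigma_X(p)^{-1/2}$, so that $GG^*=(2\pi\hat f_p)^{-1}$ on the circle. For Yule–Walker, likewise, $GG^*=(2\pi\check f_p)^{-1}$.

Let $K'$ be the kernel of $(\mathcal P_p,Q)$. Expanding the kernel of $\mathcal P_{p+1}$ in both ways gives the Christoffel–Darboux identity

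$$G(z)G(\zeta)^*-H(z)H(\zeta)^*=(1-z\bar\zeta)K(z,\zeta)+\{K'(z,\zeta)-K(z,\zeta)\}. \tag{D.3}$$

For Yule–Walker, $K'=K$. Put $\zeta=ze^{i\pi/p}$, so that $(1-z\bar\zeta)D_\zeta(z)=2$. Write $G_1=w(z)^{1/2}G(z)$ and $G_2=w(\zeta)^{1/2}G(\zeta)$, and define $H_1,H_2$ in the same way. Since $w(z)-w(\zeta)\to0$, (D.2) and (D.3) give

$$G_1G_2^*-H_1H_2^*\to2I,\qquad G_1G_1^*-H_1H_1^*\to0. \tag{D.4}$$

Let $U=\|G_1\|^2+\|G_2\|^2+\|H_1\|^2+\|H_2\|^2$. Taking the trace in the first limit, we obtain

$$U=4d+\|G_1-G_2\|^2+\|H_1+H_2\|^2+o(1).$$

On the other hand, Lemma D.1 gives $\limsup\int\min(4d+1,U)\,d\nu\le4d$. Therefore $U\to4d$, $G_1-G_2\to0$ and $H_1+H_2\to0$. Substitution in (D.4) shows that $G_1G_1^*\to I$. This means that $\check f_p\to f$ in measure.

By (2.1), $\int\operatorname{tr}\check f_p=\operatorname{tr}\check\gamma(0)\to\int\operatorname{tr}f$. Scheffé's lemma shows that $\operatorname{tr}\check f_p$ is uniformly integrable. Since $\|\check f_p\|\le\operatorname{tr}\check f_p$, (3.1) follows. □

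*Proof of Theorem 3.4.* (i) We show that the last term of (D.3) is negligible for least squares. Let $S_-=\sum_{t=2}^Nx_t(p)x_t(p)^\top$. The kernels $K$ and $K'$ correspond to $(S_-+xx^\top)/N$, with $x=x_1(p)$ and $x=x_{N+1}(p)$, respectively.

In both cases put $\ell=x^\top S_-^{-1}x$. Stationarity and Proposition 2.4 give $\mathbb E\log(1+\ell)\lesssim p/N$. Passing to a further subsequence of any given subsequence, we may assume that both values of $\ell$ tend to zero almost surely. The Sherman–Morrison formula gives

$$N(S_-+xx^\top)^{-1}=NS_-^{-1}-gg^\top,\qquad g=\Big(\frac N{1+\ell}\Big)^{1/2}S_-^{-1}x .$$

As a polynomial, $g$ satisfies $Q_0(g)\le g^\top S_-g/N\le\ell$. So $g\to0$ in measure by Lemma D.1. Hence $K'-K\to0$ at both pairs of points used in (D.4), and Step 3 gives $\hat f_p\to f$.

(ii) For fixed $k$ we eventually have $\hat\Sigma_X(p)\preceq\hat\Sigma_X(k)$. The right side converges to the population prediction error matrix of order $k$, which decreases to $\Sigma$.

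For the lower bound, fix $a\in\mathbb R^d$ and $\epsilon,T>0$. By (B.2) with $k=p$,

$$a^\top\hat\Sigma_X(p)a\ge\frac1N\sum_{\epsilon N<t\le N}\lambda_t\min\{T,(a^\top e_t)^2\}.$$

By Proposition 2.4, replacing $\lambda_t$ by one costs $o_P(1)$. So does replacing the bounded summands by their conditional expectations given $\mathcal H_{t-1}$. These are at least

$$v_t(T)=\inf_{b\in\mathbb Q}\mathbb E[\min\{T,(a^\top X_t-b)^2\}\mid\mathcal H_{t-1}].$$

The ergodic theorem gives the lower bound $(1-\epsilon)\mathbb Ev_0(T)+o_P(1)$. As $T\to\infty$, near-minimizers $b$ stay bounded, so $v_0(T)$ increases to $\operatorname{Var}(a^\top X_0\mid\mathcal H_{-1})$. The mean of this variable is $a^\top\Sigma a$. Let $\epsilon\to0$. □

## Appendix E. Proof of Theorem 3.3

Pass to a subsequence with $p\ge cN$, where $0<c<1$. We show that either limit would make a Bartlett estimator with window length comparable to $N$ consistent, and that this is impossible.

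Suppose that (3.2) holds in probability. Then $dp\le N$ eventually. Let $B=p^{-1}W^*\hat\Gamma_pW$. By (D.1) and dominated convergence, $(w_{11}-B_{11})_+\to0$ in $L^1(\mathbb P\otimes\nu)$. Since $\mathbb E\int B_{11}d\nu=\int w_{11}d\nu$, it follows that $B_{11}\to w_{11}$ in $\mathbb P\otimes\nu$-measure.

Suppose instead that (3.1) holds in probability. Let $B$ be the Fejér mean of $2\pi\check f_p$ of length $b=\lfloor cN\rfloor$. Again $B_{11}\to w_{11}$. By (2.1), $B$ is the zero-padded Bartlett estimator of length $b$.

In both cases, with $b=p$ in the first,

$$B_{11}(z)=\frac1{Nb}\sum_t\Big|\sum_{j=1}^bz^{-(t-j)}X_{t-j,1}\Big|^2\ge\frac b{N+b}|L_N(z)|^2,\qquad L_N(z)=\sum_su_sz^{-s}X_{s1},$$

by the Cauchy–Schwarz inequality. The weights $u_s$ are deterministic, with $\sum u_s^2=1$. They are trapezoidal in the first case and rectangular in the second. Their maximum and total variation are $O(N^{-1/2})$.

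We find the limit law of $L_N$ by the martingale method of Peligrad and Wu (2010). For an elementary process,

$$L_N(z)=\sum_su_sz^{-s}D_s+O(N^{-1/2}),\qquad D_s=\sum_jz^{-j}\xi^{(j)}_{s1},$$

where $D_s$ is a bounded martingale difference with $\mathbb E|D_s|^2=w_{11}(z)$. The mean ergodic theorem gives $\sum u_s^2|D_s|^2\to w_{11}(z)$. It also gives $\sum u_s^2z^{-2s}D_s^2\to0$ outside a countable set of $z$.

A martingale array with uniformly vanishing increments, whose sum of squares converges in probability to a constant, is asymptotically normal (McLeish (1974)). Hence $L_N(z)$ is asymptotically circular complex normal with variance $w_{11}(z)$.

In general, replacing $X$ by an elementary $X'$ changes $L_N$ by at most $(\mathbb E\|X_0-X_0'\|^2)^{1/2}$ in $L^2(\mathbb P\otimes\nu)$, uniformly in $N$. Therefore $|L_N|^2/w_{11}$ converges under $\mathbb P\otimes\nu$ to the standard exponential law. It follows that

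$$\liminf(\mathbb P\otimes\nu)(B_{11}>2w_{11})>0,$$

which is a contradiction. □

## Appendix F. Proofs of Theorems 4.1 and 4.2 and Corollary 4.3

Let $\mathcal E$ be the $2r\times N$ matrix with entries $e^{it\theta_k}$, and let $J$ have columns $J_k=W(\theta_k)\rho_k$. The lag matrix of $Y$ is $X(p)+J\mathcal E$. Write $\|v\|_N^2=\|v\|^2/N$ and $\hat\Sigma=\hat\Sigma_X(p)$.

Fix a realization as in Appendix D. The symbols $o$ and $O$ below refer to Lebesgue measure in the frequencies. Such statements carry over to any fixed density by absolute continuity.

*Step 1: asymptotic orthogonality.* For distinct frequencies, $\mathcal E\mathcal E^*/N\to I$. By Parseval's identity, the squared norm of the projection of $(e^{it\theta})_{t\le N}$ on the row space of $X(p)$ has mean $dp=o(N)$ over $\theta$. Hence there is $\epsilon=o(1)$ such that, for all complex row vectors $\delta$ and $u$,

$$\|\delta X(p)+u\mathcal E\|_N^2\ge(1-\epsilon)(\delta\hat\Gamma_p\delta^*+\|u\|^2). \tag{F.1}$$

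Put $\eta=\hat U\mathcal E^*/N$. The rows of $N^{-1/2}\hat\Sigma^{-1/2}\hat U$ are orthonormal, so the same argument gives

$$\|\hat\Sigma^{-1/2}\eta\|^2=O(N^{-1}). \tag{F.2}$$

When all $\rho_k\ne0$, (D.2) gives

$$J^*\hat\Gamma_p^{-1}J=F_p^{-1}+o(p). \tag{F.3}$$

*Step 2: proof of Theorem 4.1.* For $a\in\mathbb C^d$, write the regression coefficient of $a^*X$ as $a^*\hat A+\delta$. The residual is $a^*\hat U-\delta X(p)-u\mathcal E$, where $u=a^*C+\delta J$. Since $\hat UX(p)^\top=0$,

$$a^*\{\hat\Sigma_Y(p)-\hat\Sigma\}a=\min_\delta\big\{\|\delta X(p)+u\mathcal E\|_N^2-2\operatorname{Re}(a^*\eta u^*)\big\}.$$

Put $\Omega=J^*\hat\Gamma_p^{-1}J$. For a given $u$, the least value of $\delta\hat\Gamma_p\delta^*$ is $(u-a^*C)\Omega^{-1}(u-a^*C)^*$.

For an upper bound, take $u=0$. For a lower bound, apply (F.1) and use half of the term $\|u\|^2$ to absorb the cross term. When $\epsilon\le1/2$, this gives

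$$(1-\epsilon)C(\Omega+2I)^{-1}C^*-4\eta\eta^*\preceq\hat\Sigma_Y(p)-\hat\Sigma\preceq C\Omega^{-1}C^*. \tag{F.4}$$

By Lemma D.1, $\hat\Sigma^{-1/2}\hat\Phi(e^{-i\theta})=G(e^{i\theta})^*$ is $O(1)$. The matrix $\hat\Sigma\preceq XX^\top/N$ is bounded. Hence the columns $\{I-\hat\Phi(e^{-i\theta_k})\}\rho_k$ of $C$ are $O(1)$. The theorem follows from (F.2)–(F.4), because $1/N=o(1/p)$.

*Step 3: proof of Theorem 4.2.* Let $\mathcal O=\{k:|k|\in s_0\setminus s\}$. The residual has the same form as in Step 2, with the following constraints on $u$:

- $u_k$ is free if $|k|\in s$;
- $u_k=-a^*\hat\Phi(e^{-i\theta_k})\rho_k+\delta J_k$ if $k\in\mathcal O$;
- $u_k=0$ otherwise.

Thus (F.4) holds for $\hat\Sigma(s,p)$, with $J$ restricted to $\mathcal O$ and with $C$ replaced by the columns $-\hat\Phi(e^{-i\theta_k})\rho_k$, $k\in\mathcal O$. If $\mathcal O$ is empty, (F.2) gives the result. Otherwise, with $z_k=e^{i\theta_k}$,

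$$\hat\Sigma^{-1/2}\hat\Sigma(s,p)\hat\Sigma^{-1/2}=I+\frac1p\sum_{k\in\mathcal O}\frac{G(z_k)^*\rho_k\rho_k^*G(z_k)}{\rho_k^*w(z_k)^{-1}\rho_k}+o(p^{-1}).$$

By Theorem 3.4 (i), the trace of each summand tends to one in probability. Taking the log determinant proves the theorem.

*Step 4: proof of Corollary 4.3.* The criterion at $s$ minus the criterion at $s_0$ equals

$$|s_0\setminus s|\Big\{\frac{2+o_P(1)}p-c_N\Big\}+|s\setminus s_0|c_N+O_P(N^{-1}).$$

Under (i), this is positive for all $s\ne s_0$ with probability tending to one. The criterion at $s$ minus the criterion at $\emptyset$ is at least $|s|(c_N-2/p)+o_P(1/p)$, which proves (ii). □

## Appendix G. Proof of Theorem 4.5

We first mark the frequencies near which the sample covariance is inaccurate. We then construct a scalar filter that removes them while preserving the target frequency.

Fix $\xi=e^{i\theta}$. Put $n=4p$ and $z_k=\xi e^{2\pi ik/n}$, with indices modulo $n$. Let $\omega_k=(1+|k|)^{-2}$ for $-n/2<k\le n/2$. Define

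$$U_t(k)=n^{-1/2}\sum_{j=0}^{n-1}\bar z_k^{\,j}X_{t-j},\qquad \Delta_{kl}=\frac1N\sum_{t=n+1}^N\{U_t(k)U_t(l)^*-\mathbb EU_t(k)U_t(l)^*\},$$

$$Z_h=\sum_{k,l}\omega_k\omega_l\|\Delta_{h+k,h+l}\|^2,\qquad Q_2(R)=\frac1N\sum_{t=n+1}^N|R\cdot X_t|^2 .$$

For $R\in\mathcal P_n$ we have $R\cdot X_t=n^{-1/2}\sum_kR(z_k)^\top U_t(k)$. Consequently, if $\|R(z_{h+k})\|\le A\sqrt n\,\omega_k$ for all $k$, then

$$\Big|Q_2(R)-(1-n/N)\int R^*wR\,d\nu\Big|\lesssim A^2Z_h^{1/2}. \tag{G.1}$$

**Lemma G.1.** Uniformly in $h$ and in sets $I$ of indices,

$$\mathbb EZ_h\lesssim p/N,\qquad \operatorname{Var}\Big(|I|^{-1}\sum_{h\in I}Z_h\Big)\lesssim|I|^{-1/2}.$$

*Proof.* By Assumption 4.4, a joint cumulant of order $2\le q\le8$ of coordinates of the $U_t(k)$ and their conjugates is $O(n^{1-q/2})$. For fixed $t$, the absolute covariances between variables at times $t$ and $t'$ sum over $t'$ to $O(n)$. The absolute fourth cumulants with two variables at each time sum to $O(1)$. Hence $\mathbb E\|\Delta_{kl}\|^2\lesssim n/N$, which proves the first bound.

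The variable $Z_h$ is a linear combination of monomials of degree at most four in the $U_t(h+k)$ and their conjugates. Its coefficients are dominated by weights that do not depend on $h$ and have bounded sum. By Minkowski's inequality, it suffices to treat one such monomial $M_h$ with a bounded coefficient.

Expand $\operatorname{Cov}(M_h,M_{h'})$ into products of cumulants (Brillinger (2001), Theorem 2.3.2). Every product contains a cumulant that links the two monomials, and its other factors are bounded. A linking cumulant of order at least three is $O(n^{-1/2})$. For a linking covariance, the sum of squared moduli over $h'$ is $O(1)$. This follows from Bessel's inequality, since $(U_{t'}(k))_k$ is a unitary transform of a vector with covariance matrix $\Gamma_n$, whose operator norm is bounded. Averaging over $h'\in I$ gives $O(n^{-1/2}+|I|^{-1/2})$, and $|I|\le n$. □

Call $z_h$ *bad* if $Z_h>\eta$, where $\eta>0$ is a constant to be chosen. The next proof combines displacement of zeros, as in Levinson (1940), with the product construction of Ingham (1934).

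**Lemma G.2.** Fix $\eta>0$ and $0<\delta<1/2$, and put $m=\lfloor\delta p\rfloor$. With probability tending to one, there is a scalar polynomial $\Pi$ of degree at most $2m$ that vanishes at every bad point, with $|\Pi|\le1$ on the circle and $|\Pi(\xi)|\ge1-\delta$.

*Proof.* Divide the nonzero indices into blocks $j^4\le\pm k<(j+1)^4$, merging the last incomplete block on each side with its predecessor. Fix a large $j_0$. By Lemma G.1 and Chebyshev's inequality, the following hold with probability at least $1-o(1)-O(\sum_{j\ge j_0}j^{-3/2})$:

- no $z_k$ with $|k|<j_0^4$ is bad;
- each block $I$ with $j\ge j_0$ contains at most $\delta|I|/8$ bad points.

For large $j_0$ and $N$, the arc of such a block contains at least $\delta|I|/8$ roots of $z^m+\xi^m$. We can thus assign distinct roots $a=a(b)$ to the bad points $b$, each in the same arc as $b$. Define the polynomial

$$\Pi_0(z)=\frac{z^m+\xi^m}{2\xi^m}\prod_b\frac{(z-b)(\xi-a)}{(z-a)(\xi-b)}=\frac{z^m+\xi^m}{2\xi^m}\prod_b\Big\{1+\frac{(z-\xi)(b-a)}{(z-a)(\xi-b)}\Big\}.$$

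It has degree $m$, vanishes at the bad points, and equals one at $\xi$.

Let $x=x(z)$ be $m$ times the angular distance from $z$ to $\xi$. In block $j$,

$$\frac{|b-a|}{|\xi-b|}\lesssim j^{-1}\lesssim j_0^{-1/2}x(a)^{-1/8}.$$

The numbers $x(a)$ are odd multiples of $\pi$, each taken at most twice. For every root except the one nearest to $z$, we have $m|z-a|\gtrsim1+|x-x(a)|$. For the nearest root we use $|z^m+\xi^m|/2\le\min(1,m|z-a|)$. Together these give

$$\log|\Pi_0(z)|\lesssim j_0^{-1/2}x\sum_a\frac{x(a)^{-1/8}}{1+|x-x(a)|}\lesssim j_0^{-1/2}x^{8/9},$$

with absolute constants, because the sum is $O((1+x)^{-1/8}\log(2+x))$.

Put $\Lambda_{l,\zeta}(z)=l^{-1}\sum_{j=0}^{l-1}(z\bar\zeta)^j$, $m_k=\lceil mk^{-9/8}/9\rceil$ and $\Pi_1=\prod_{k\ge1}\Lambda_{m_k,\xi}$. All but finitely many factors equal one. We have $\deg\Pi_1\le m$ and $\Pi_1(\xi)=1$. Since $|\Lambda_{m_k,\xi}|\le\min(1,9\pi k^{9/8}/x)$,

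$$|\Pi_1|\le\min\{1,\exp(1-cx^{8/9})\}$$

for an absolute $c>0$. Hence $\max|\Pi_0\Pi_1|\le\exp\{O(j_0^{-1/2})\}$ for large $j_0$. Dividing $\Pi_0\Pi_1$ by its maximum gives $\Pi$. As $j_0$ can be arbitrarily large, the probability tends to one. □

*Proof of Theorem 4.5.* Let $Q$ be the least squares form, and work on the event of Lemma G.2. If a scalar polynomial $\Theta$ has degree at most $n$ and $|\Theta|\le1$, Parseval's identity gives $Q_2(\Theta P)\le Q(P)$, as in Appendix C.

*Step 1: a uniform bound.* For nonzero $P\in\mathcal P_{p+1}$, let $z_h$ maximize $\|\Pi(z_k)P(z_k)\|$, and call the maximum $A\sqrt n$. Then $A>0$, and $z_h$ is not bad.

The polynomial $R=\Pi P\Lambda_{p,z_h}^2$ belongs to $\mathcal P_n$. It satisfies $\|R(z_{h+k})\|\lesssim A\sqrt n\,\omega_k$ and $\int\|R\|^2d\nu\ge A^2$. Since $w$ is uniformly positive definite, (G.1) gives

$$Q(P)\ge Q_2(R)\ge(c-c'\eta^{1/2})A^2,$$

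where $c,c'>0$ depend only on $f$. Choose $\eta$ so small that the bracket is positive. Then $Q$ is positive definite, and

$$\max_k\|\Pi(z_k)P(z_k)\|^2\lesssim nQ(P). \tag{G.2}$$

*Step 2: proof of (i).* Let $Q(P)=1$, and put $\Theta=\Pi\Lambda_{m,\xi}^2$ and $R=\Theta P$. By (G.2), $\|R(z_k)\|\le c_\delta\sqrt n\,\omega_k$. Hence (G.1) and Lemma G.1 give $\int R^*wR\,d\nu\le1+o_P(1)$, uniformly in $P$.

We may replace $w$ by $w(\xi)$ in this integral. Indeed, $R=\sum_kR(z_k)\Lambda_{n,z_k}$, so

$$\Big(\int\|R\|^2\|w-w(\xi)\|d\nu\Big)^{1/2}\le c_\delta\sum_k\omega_k\Big(\int n|\Lambda_{n,z_k}|^2\|w-w(\xi)\|d\nu\Big)^{1/2}\to0$$

by continuity of $w$ and dominated convergence. Since $\deg R\le p+4m$, the Cauchy–Schwarz inequality now yields

$$(1-\delta)^2P(\xi)^*w(\xi)P(\xi)\le(p+4m+1)\{1+o_P(1)\}.$$

Taking the supremum over $P$ and letting $\delta\to0$, we get $p^{-1}K(\xi,\xi)\preceq w(\xi)^{-1}+o_P(1)$. The opposite bound follows from (D.1), because $B(\xi)$ has mean tending to $w(\xi)$ and variance $O(p/N)$, as in Lemma G.1. This proves (i). The derivation of (D.2) now applies at fixed points, so (F.3) holds in probability.

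*Step 3: proof of (ii).* Keep $P$, $\Theta$ and $R$ as in Step 2, and let $y(z)=\sum_{t=1}^N(P\cdot X_t)z^t$. The coefficients of $\Theta y$ with $n<t\le N$ are $R\cdot X_t$. The remaining $O(p)$ coefficients have sum of squared moduli at most $N$. Therefore

$$\frac{|\Theta(\xi)y(\xi)|}N\le O\big((p/N)^{1/2}\big)+c_\delta\sum_k\omega_k\Big\|\frac1N\sum_{t=n+1}^N\xi^tU_t(k)\Big\| .$$

Each inner average is a linear combination of at most $N$ vectors $X_t$, with coefficients bounded by $\sqrt n/N$. Its mean square is thus $O(p/N)$. Hence $y(\xi)/N=o_P(1)$ uniformly over $Q(P)=1$. Applying this at $\xi=e^{\pm i\theta_k}$ proves (F.1) with $\epsilon=o_P(1)$.

Let $\mathcal M$ be the orthogonal projection off the row space of $X(p)+J\mathcal E$. For either response, the difference of the residual covariance matrices of the two nested regressions is exactly

$$\tilde C(\mathcal E\mathcal M\mathcal E^*/N)\tilde C^* .$$

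For a row vector $v$, the form $v(\mathcal E\mathcal M\mathcal E^*/N)v^*$ is the minimum over $b$ of $\|bX(p)+(v+bJ)\mathcal E\|_N^2$. As in Appendix F, (F.1) gives

$$(1-\epsilon)(\Omega+I)^{-1}\preceq\mathcal E\mathcal M\mathcal E^*/N\preceq\Omega^{-1}.$$

By (F.3), both bounds equal $F_p+o_P(1/p)$. Since $pF_p$ is a fixed positive definite matrix, (ii) follows. □
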